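# A Short Proof of Consistency for the Regenerative Covariance Estimator on a Finite State Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Bayesian clustering, Markov chain Monte Carlo (MCMC) must explore a finite but enormous state space, so its convergence needs to be checked. The diagnostic of Asgharian, Lysy and Partovi Nia rests on the consistency of a regenerative covariance estimator. We give a short, self-contained proof of this theorem, with almost sure convergence, for any irreducible finite-state chain and any initial distribution. Once the chain is cut into independent tours, one fourth-moment identity shows both that the estimator converges and that its limit is the limiting scaled variance of the sample mean. No ergodic theorem, central limit theorem or uniform integrability argument is needed. When the limiting covariance is nonsingular, the chi-square limit of the diagnostic then follows from the central limit theorem for independent variables.

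*Keywords:* Markov chain Monte Carlo, convergence diagnostic, regenerative sampling, ratio estimator, Hotelling statistic.

## 1. Introduction

Regenerative sampling measures Monte Carlo error by cutting a Markov chain at its returns to a fixed state. The resulting tours are independent and identically distributed (iid), so their variability can be estimated from a single run. The method was developed for Markov chains by [6], for vector-valued output by [13], and for MCMC by [11]. Asgharian, Lysy and Partovi Nia [1] use it to build a convergence diagnostic for Bayesian clustering. Their main result, Theorem 3.1, states that the regenerative covariance estimator is consistent for

$$\Sigma_g=\lim_{R\to\infty}R\operatorname{var}(\bar g),$$

where $\bar g$ is the sample mean after $R$ tours.

The proof in [1] checks a minorization condition, invokes the scalar theory of [9] for geometrically ergodic chains, and recovers the matrix statement by polarization. Most of the work therefore lies in [9], whose moment bounds are designed for general state spaces.

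The simplest earlier route that we know of is the classical one, found in [10, Section 3.1] for scalars; see [2, Section 3.2] for the vector central limit theorem (CLT). Given moment bounds on the tours, the ergodic theorem centers the tour sums and the strong law gives the limit of the estimator. The CLT and Slutsky's theorem then identify this limit as the covariance of a limiting normal law. However, convergence in distribution does not imply convergence of variances. Reaching $\Sigma_g$ by this route takes a further argument, usually uniform integrability (see [7] for its use in regenerative simulation). In [1] this last step is taken as standard.

Here we observe that the passage through the normal law can be dropped. The mean $\bar g$ is a ratio whose denominator is at least one, so its linearization error is at most a product of two deviations of averages. The fourth moment of an average controls this product. The same fourth moment is summable in $R$, which gives almost sure convergence. One elementary identity thus proves both halves of the theorem.

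The individual devices are old. Summing fourth moments is Cantelli's proof of the strong law [3, Section 6]. Linearizing a ratio is standard in survey sampling [4, Chapter 6], and controlling such remainders by moments goes back at least to Cramér [5, Section 27.7]. Writing the estimator in terms of tour averages is the classical calculation. Our contribution is to arrange these so that nothing else is required.

Section 2 recalls the setting and Section 3 states the results. Section 4 illustrates the role of the hypotheses, and Section 5 compares the proof with the classical one.

## 2. Bayesian Clustering

In the setting of [1], a state is a partition of the observations into clusters. The state space $S_M$ is therefore finite, and its cardinality $M$ is a Bell number. When the model parameters can be integrated out, the posterior probability $\Pi_x$ of a partition is known up to a constant. That is, one can compute $\pi_x=Z\Pi_x$, but not $Z$. The diagnostic asks whether the sampler visits states in the proportions that these weights prescribe.

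We use only the finiteness of $S_M$, on which the proof in [1] also relies, and, for the diagnostic itself, the weights $\pi_x$.

## 3. Convergence Diagnostic

### 3.1. Preliminaries

Let $\{X_t\}_{t\ge1}$ be an irreducible Markov chain on $S_M$, with transition matrix $P$, unique stationary distribution $\Pi$, and arbitrary initial distribution. Fix a state $\delta$, and let $\tau_0<\tau_1<\cdots$ be the times at which it is visited. For $g:S_M\to\mathbb R^K$, the length and sum of tour $r\ge1$ are

$$N_r=\tau_r-\tau_{r-1},\qquad s_r=\sum_{t=\tau_{r-1}}^{\tau_r-1}g(X_t).$$

The possibly empty segment before the first tour has length $N_0=\tau_0-1$ and sum $s_0=\sum_{t<\tau_0}g(X_t)$. We write

$$\langle f\rangle=\frac1R\sum_{r=1}^R f_r$$

for an average over tours, and put $\bar N=\langle N\rangle$. The regenerative estimators of the mean and covariance are

$$\bar g=\frac1{\tau_R-1}\sum_{t=1}^{\tau_R-1}g(X_t),\qquad
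\hat\Sigma_R=\frac1{R\bar N^2}\sum_{r=1}^R(s_r-N_r\bar g)(s_r-N_r\bar g)'. \tag{1}$$

As in [1], the initial segment is included in $\bar g$. Finally, set $m=\mathbb EN_1$ and $\mu=\mathbb Es_1/m$. The proof shows that these are finite.

### 3.2. Diagnostic Tool

**Theorem 3.1.** *For an irreducible Markov chain on a finite state space, any initial distribution, and any $g:S_M\to\mathbb R^K$, the limit $\Sigma_g=\lim_{R\to\infty}R\operatorname{var}(\bar g)$ exists and is given by*

$$\Sigma_g=m^{-2}\,\mathbb E\big[(s_1-N_1\mu)(s_1-N_1\mu)'\big]. \tag{2}$$

*Moreover, $\hat\Sigma_R\to\Sigma_g$ almost surely as $R\to\infty$.*

This contains Theorem 3.1 of [1]. The moment condition stated there holds automatically on a finite space, and aperiodicity is not needed. Since the convergence is almost sure, it also holds along $R(n)=\max\{r:\tau_r\le n\}$, the number of tours completed in $n$ iterations.

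For the diagnostic, split $S_M$ into nonempty cells $\mathcal S_1,\dots,\mathcal S_{K+1}$ with $K\ge2$, and take

$$g_i(x)=\mathbb I(x\in\mathcal S_i)/q_i,\qquad q_i=\sum_{x\in\mathcal S_i}\pi_x,\qquad i=1,\dots,K. \tag{3}$$

Every $g_i$ has stationary mean $Z^{-1}$. With $\mathbf 1=(1,\dots,1)'$, disagreement among the coordinates of $\bar g$ is measured by

$$T_R^2=R\,(\bar g-\hat z\mathbf 1)'\hat\Sigma_R^{-1}(\bar g-\hat z\mathbf 1),\qquad
\hat z=\frac{\mathbf 1'\hat\Sigma_R^{-1}\bar g}{\mathbf 1'\hat\Sigma_R^{-1}\mathbf 1}. \tag{4}$$

We set $T_R^2=0$ whenever this expression is undefined.

**Corollary 3.2.** *In the setting of Theorem 3.1, let $g$ be given by (3), and suppose that $\Sigma_g$ is nonsingular. Then $T_R^2$ converges in distribution to $\chi^2_{K-1}$ as $R\to\infty$, and so does $T^2_{R(n)}$ as $n\to\infty$.*

Both statements are proved in Appendix A.

### 3.3. Practical Considerations

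Corollary 3.2 differs from its printed counterpart in [1] in two respects. First, the factor $R$ in (4) is missing from the statement there, although it appears in the proof. Second, nonsingularity is assumed there implicitly, through the use of $\Sigma_g^{-1}$.

Nonsingularity holds whenever each cell contains a state $x$ with $P_{xx}>0$, as is the case for a Gibbs sampler. Indeed, suppose that $a'\Sigma_ga=0$. By (2), the function $h=a'(g-\mu)$ sums to zero along every tour of positive probability. This forces $h(x)=0$ whenever $P_{xx}>0$: for $x=\delta$, use the tour of length one, and otherwise compare a tour through $x$ with the same tour in which $x$ is repeated once. Taking such an $x$ in $\mathcal S_{K+1}$ gives $a'\mu=0$. Taking one in $\mathcal S_i$ then gives $a_i=0$.

## 4. Illustration

### 4.1. A Singular Covariance

Irreducibility and aperiodicity alone do not suffice for Corollary 3.2. On $\{1,2,3\}$, let $P_{11}=P_{12}=\frac12$ and $P_{23}=P_{31}=1$, with weights $\pi=(2,1,1)$. Take $X_1=\delta=1$ and the cells $\{2\},\{3\},\{1\}$, in that order.

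The possible tours are $(1)$ and $(1,2,3)$. Hence $m=2$ and $s_1-N_1\mu=\pm\frac14\mathbf 1$, so $\Sigma_g=\mathbf 1\mathbf 1'/64$. Every residual $s_r-N_r\bar g$ is also a multiple of $\mathbf 1$, and $\hat\Sigma_R$ is never invertible.

### 4.2. An Infinite State Space

Theorem 3.1 does not extend to all countable chains with a stationary distribution, even for bounded $g$. On $\{0,1,2,\dots\}$, let the chain jump from $0$ to $k-1$ with probability proportional to $k^{-3}$, $k\ge1$, and move from $j>0$ to $j-1$. Tours from $0$ have $\mathbb EN_1<\infty$ and $\mathbb EN_1^2=\infty$, and the chain is irreducible, aperiodic and positive recurrent.

Take $X_1=\delta=0$ and $g(x)=\mathbb I(x=0)$. Then $s_r=1$ and $\bar g=1/\bar N$, so the strong law gives

$$\hat\Sigma_R=\big(\langle N^2\rangle-\bar N^2\big)/\bar N^4\to\infty\quad\text{almost surely}.$$

## 5. Discussion

The table lists what each route needs in order to prove Theorem 3.1. The classical route is shown already specialized to a finite space and to vectors, without the minorization, geometric ergodicity and polarization on which [1] draws.

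| Task | Classical route | Appendix A |
|---|---|---|
| Obtain iid tours with finite moments | Markov property, geometric tail | The same |
| Center the tour sums | Ergodic theorem or Kac's formula | Definition of $\mu$ |
| Show that $\hat\Sigma_R$ converges | Kolmogorov's strong law | Identity (5) |
| Identify the limit with $\lim R\operatorname{var}(\bar g)$ | CLT, Slutsky's theorem, uniform integrability | Identity (5), Cauchy–Schwarz |

The stationary distribution never enters our proof of the theorem. The argument also gives a rate, $R\operatorname{var}(\bar g)=\Sigma_g+O(R^{-1/2})$, which weak convergence does not provide.

The price is the use of moments beyond the second. These are automatic on a finite state space. For general state spaces, the results of [9, 10] remain the appropriate tools.

## A. Proofs of Theorem 3.1 and Corollary 3.2

Write $|\cdot|$ for the Euclidean norm and $\|Y\|_p=(\mathbb E|Y|^p)^{1/p}$. Implied constants do not depend on $R$.

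### Proof of Theorem 3.1

*Tour averages.* By irreducibility and finiteness, there is a $\beta>0$ such that, from any state, the chain visits $\delta$ in the next $M$ steps with probability at least $\beta$. By the strong Markov property, $\Pr(N_r>kM)\le(1-\beta)^k$ for all $r\ge0$ and $k\ge1$, and the pairs $(s_r,N_r)$, $r\ge1$, are iid. Since $|s_r|\le N_r\max|g|$, all moments of $N_r$ and $s_r$ are finite, including for $r=0$.

Let $f_r$ be a fixed real polynomial in $(s_r,N_r)$, and put $\xi_r=f_r-\mathbb Ef_1$. In the expansion of $(\xi_1+\dots+\xi_R)^4$, any term in which some index occurs exactly once has mean zero. Therefore

$$\mathbb E\big(\langle f\rangle-\mathbb Ef_1\big)^4=\frac{R\,\mathbb E\xi_1^4+3R(R-1)(\mathbb E\xi_1^2)^2}{R^4}=O(R^{-2}). \tag{5}$$

In particular, $\sum_R(\langle f\rangle-\mathbb Ef_1)^4$ has finite expectation, so $\langle f\rangle\to\mathbb Ef_1$ almost surely.

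*The variance.* Subtracting a constant vector from $g$ changes neither $\operatorname{var}(\bar g)$, nor $\hat\Sigma_R$, nor the right side of (2). We may therefore assume that $\mu=0$, that is, $\mathbb Es_1=0$. Write

$$\bar g=U/V,\qquad U=\langle s\rangle+s_0/R,\qquad V=\bar N+N_0/R.$$

By (5), both $\|U\|_4$ and $\|V-m\|_4$ are $O(R^{-1/2})$. Every tour has length at least one, so $V\ge1$ and $m\ge1$. Hence $|U/V-U/m|\le|U|\,|V-m|$, and the Cauchy–Schwarz inequality gives

$$\big\|\bar g-\langle s\rangle/m\big\|_2\le\|U\|_4\,\|V-m\|_4+\|s_0\|_2/R=O(R^{-1}).$$

Thus $\sqrt R\,\bar g$ is within $O(R^{-1/2})$ in $L^2$ of $\sqrt R\,\langle s\rangle/m$, whose covariance equals $\mathbb E[s_1s_1']/m^2$ for every $R$. By Cauchy–Schwarz again,

$$R\operatorname{var}(\bar g)=\mathbb E[s_1s_1']/m^2+O(R^{-1/2}),$$

which proves (2).

*The estimator.* Multiplying out (1) gives

$$\bar N^2\,\hat\Sigma_R=\langle ss'\rangle-\langle Ns\rangle\,\bar g'-\bar g\,\langle Ns\rangle'+\langle N^2\rangle\,\bar g\bar g'.$$

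Almost surely, every tour average here converges to its finite mean, and $\bar g=U/V\to0$. Hence $\hat\Sigma_R\to\mathbb E[s_1s_1']/m^2=\Sigma_g$. $\qquad\blacksquare$

### Proof of Corollary 3.2

*The mean.* We identify $\mu$ by the standard cycle argument [12, Section 1.7]. Let $\nu_x$ be the expected number of visits to $x$ during $\tau_0\le t<\tau_1$. Whether $t$ lies in this range is determined by $X_1,\dots,X_t$. By the Markov property, $(\nu P)_x$ is therefore the expected number of visits to $x$ during $\tau_0<t\le\tau_1$. The two counts agree because $X_{\tau_0}=X_{\tau_1}$. So $\nu P=\nu$, whence $\nu/m=\Pi$ and

$$\mu=\sum_x\Pi_x\,g(x)=Z^{-1}\mathbf 1.$$

*The limit law.* With $V$ as above,

$$W_R:=\sqrt R\,(\bar g-\mu)=\frac1{V\sqrt R}\sum_{r=0}^R(s_r-N_r\mu). \tag{6}$$

Almost surely, $V\to m$ and the contribution of $r=0$ tends to zero. The other summands are iid with mean zero and covariance $m^2\Sigma_g$. The multivariate CLT and Slutsky's theorem give $W_R\xrightarrow{D}W\sim\mathcal N(0,\Sigma_g)$.

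For positive definite $A$, the function

$$d(w,A)=\min_{z\in\mathbb R}\,(w-z\mathbf 1)'A^{-1}(w-z\mathbf 1)=w'A^{-1}w-\frac{(\mathbf 1'A^{-1}w)^2}{\mathbf 1'A^{-1}\mathbf 1}$$

is continuous in $(w,A)$, and is unchanged when a multiple of $\mathbf 1$ is added to $w$. By Theorem 3.1, almost surely $\hat\Sigma_R$ is positive definite for all large $R$. For such $R$, the minimum in $d(\bar g,\hat\Sigma_R)$ is attained at $\hat z$, so

$$T_R^2=R\,d(\bar g,\hat\Sigma_R)=d(W_R,\hat\Sigma_R).$$

By the continuous mapping theorem, $T_R^2\xrightarrow{D}d(W,\Sigma_g)$. This limit is the squared distance from the standard normal vector $\Sigma_g^{-1/2}W$ to the line spanned by $\Sigma_g^{-1/2}\mathbf 1$. Its distribution is $\chi^2_{K-1}$.

*A fixed number of iterations.* Since $\tau_R/R\to m$ and $\tau_{R(n)}\le n<\tau_{R(n)+1}$, we have $R(n)/n\to1/m$ almost surely. Anscombe's theorem [8, Section 1.3] states that if $Y_r$ are iid with mean zero and finite variance $\sigma^2$, and $R(n)/n$ tends in probability to a positive constant, then

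$$R(n)^{-1/2}\sum_{r=1}^{R(n)}Y_r\xrightarrow{D}\mathcal N(0,\sigma^2).$$

Apply this to $Y_r=a'(s_r-N_r\mu)$ for each $a\in\mathbb R^K$. By (6) and the Cramér–Wold device, $W_{R(n)}\xrightarrow{D}W$, and the preceding argument applies unchanged. $\qquad\blacksquare$
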